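# Optimal High-Probability Regret for Similarity Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential choice of a map from $A$ objects to at most $m$ out of $B$ prototypes, under adversarial assignment costs. Rakhlin, Abernethy and Bartlett gave a regret bound for this problem that holds with probability $1-\delta$. We determine the best possible such bound, up to a universal constant, for all $A$, $B$, $m$, all horizons, and all $\delta\le1/16$. We also obtain exact leading constants. Although $m$ has no first-order effect on the expected regret, it governs the price of confidence. Finally, we show that an algorithm allowed $k\ge m$ prototypes can lower this price and run in polynomial time, and that no term of its guarantee can be substantially improved.

## 1. Introduction

Clustering, feature selection and sensor placement all ask for an assignment of many objects to a few representatives. When the assignment is chosen online it has to be randomized, and one random choice of representatives affects many objects at once. This paper determines how reliable such a randomized strategy can be.

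The problem is due to Rakhlin, Abernethy and Bartlett (2007). In each of $T$ rounds, an algorithm selects a map from $[A]$ to $[B]$ with at most $m$ distinct values, and then pays a cost in $[0,1]$ for each of its $A$ assignments. Their Theorem 2.1 states that exponential weighting over all such maps has, with probability $1-\delta$, regret at most

$$A\sqrt{\frac T2\Big(m\ln\frac Bm+A\ln m\Big)}+A\sqrt{\frac T2\ln\frac1\delta}.\tag{1}$$

Lugosi et al. (2009) give a bound of the same form for general constraints.

Later work reduces the first term. Component Hedge (Koolen et al., 2010; see also Audibert et al., 2014) learns a point in the convex hull of the actions and samples an action with that mean. A routine analysis of this approach, which we regard as known, gives

$$A\sqrt{\frac T2\ln B}+A\sqrt{\frac T2\ln\frac1\delta}.\tag{2}$$

To our knowledge, (2) is the best available guarantee. It leaves three questions open.

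1. **The price of confidence:** The second term is the same in (1) and (2). Without the constraint, sampling the assignments independently would replace its factor $A$ by $\sqrt A$. When does the constraint force the larger factor?

2. **The leading constant:** For fixed $B$, the coefficient $\sqrt{(\ln B)/2}$ can be improved even for one object. What is the right coefficient for constrained maps?

3. **Running time:** Optimizing over constrained maps is NP-hard. What can be guaranteed in polynomial time if a few more prototypes are allowed?

We answer all three. We give two rounding procedures and a matching lower bound, based on expander graphs, which together determine the optimal high-probability regret for every $m$. The result improves (2) by an unbounded factor for loose constraints and small $\delta$, and proves that (2) has the right order for tight constraints. For every $m$, we replace the first term of (2) by $A$ times the minimax regret for $B$ experts, up to lower-order terms. With $k\ge m\ln T$ prototypes, we give a polynomial-time algorithm whose confidence term is smaller than that of (2) by a factor of order $\sqrt{\min\{k,A\}}$.

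## 2. Formal Setting

Let $A,T\ge1$, $B\ge2$ and $1\le m\le B$, and write $L=\ln(1/\delta)$. Let

$$\Pi_m=\{\pi:[A]\to[B]\ \text{ s.t. }\ |\mathrm{image}(\pi)|\le m\}.$$

We identify a map with its $A\times B$ zero-one matrix, so that objects are *rows*, prototypes are *columns*, and $\langle c,\pi\rangle=\sum_i c_{i,\pi(i)}$. Let $\mathcal K_m$ be the convex hull of $\Pi_m$.

On round $t$ the algorithm predicts $\pi^t\in\Pi_m$ and then sees $c^t\in[0,1]^{A\times B}$. These costs may depend on earlier predictions, but not on the random choices of round $t$. With $C^t=\sum_{s\le t}c^s$, the regret is

$$\mathrm{Reg}=\sum_{t=1}^T\langle c^t,\pi^t\rangle-\min_{\pi\in\Pi_m}\langle C^T,\pi\rangle .$$

Let $R_\delta$ be the infimum of all $r$ such that some algorithm ensures $P(\mathrm{Reg}>r)\le\delta$ against every adversary. This is the best quantity that could replace (1).

Let $V_T(B)$ be the minimax expected regret of prediction with $B$ experts, over fixed sequences of $T$ loss vectors in $[0,1]^B$ (Cesa-Bianchi & Lugosi, 2006). Define

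$$a=\max\{A-m,0\},\qquad g=\min\Big\{a,\Big(1-\frac mB\Big)A\Big\},\qquad D=\min\big\{A,\sqrt{A+16a^2}\big\},$$

$$\rho=\min\Big\{\sqrt{\tfrac T2\ln B},\ \ V_T(B)+2(BT\ln B)^{1/3}\Big\}.$$

The symbols $\gtrsim$ and $\asymp$ hide universal constants only.

**Theorem 2.1** *For every $\delta\in(0,1)$, there is an algorithm predicting in $\Pi_m$ such that, with probability at least $1-\delta$,*

$$\mathrm{Reg}\le A\rho+\min\Big\{D\sqrt{TL/2},\ \ \sqrt{ATL/2}+gT\Big\}.\tag{3}$$

*Moreover, for all $A,B,m,T$ and all $\delta\le1/16$,*

$$R_\delta\asymp\min\Big\{AT,\ \ A\sqrt{T\ln B}+\sqrt{ATL}+\min\big\{a\sqrt{TL},\,gT\big\}\Big\}.\tag{4}$$

*The lower bound holds even for cost sequences fixed in advance.*

The bound (3) never exceeds (2), which never exceeds (1). When $m\le\min\{A,B\}/2$, the rate (4) becomes $A\min\{T,\sqrt{T\ln(B/\delta)}\}$. For looser constraints it can be polynomially smaller than (2). For example, let $B=A$, $m=A-\sqrt A$, $\delta=e^{-A}$ and $T\ge A$. Then (2) is of order $A^{3/2}\sqrt T$, while (3) is of order $A\sqrt{T\ln A}$.

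The next theorem shows that the constants in (3) are sharp in two senses.

**Theorem 2.2** *(a) For all $A,B,m,T$, the minimax expected regret lies between $AV_T(B)$ and $AV_T(B)+2A(BT\ln B)^{1/3}$.*

*(b) Along any sequence of parameters with $\delta\le1/16$, $B\to\infty$, $m\le B/2$, $m=o(A)$ and $\ln B+m^2L=o(T)$,*

$$R_\delta=(1+o(1))\,A\sqrt{T/2}\,\big(\sqrt{\ln B}+\sqrt L\big).$$

For instance, $V_T(3)\sim\sqrt{8T/(9\pi)}$ (Abbasi-Yadkori et al., 2017). Choosing two prototypes out of three therefore has minimax expected regret of about $0.532A\sqrt T$, compared with $0.741A\sqrt T$ in the first term of (2).

Section 3 proves the upper bounds and Section 4 the lower bounds. As with (1), these guarantees carry no claim about running time. We turn to computation in Section 5.

## 3. Map Prediction Algorithms

On each round we choose a matrix $x^t$ of assignment probabilities and then round it to a map. The first step accounts for the term $A\rho$, and the second for the dependence on $\delta$.

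### 3.1. Choosing the Probabilities

**Lemma 3.1** *Let $\mathcal K$ be a polytope of row-stochastic matrices that contains the constant maps. There is a deterministic rule for choosing $x^t\in\mathcal K$ from the past costs such that $\sum_t\langle c^t,x^t-y\rangle\le A\rho$ for all $y\in\mathcal K$.*

We treat the two expressions in $\rho$ separately. The first comes from entropic regularization, the idea behind Component Hedge. With $\eta=\sqrt{8\ln B/T}$, let

$$x^t=\arg\min_{x\in\mathcal K}F_t(x),\qquad F_t(x)=\langle C^{t-1},x\rangle+\frac1\eta\sum_{i,j}x_{ij}\ln x_{ij}.\tag{5}$$

Since $\mathcal K$ contains the uniform matrix, all entries of $x^t$ are positive. Let $d_i$ be the total variation distance between the $i$th rows of $x^t$ and $x^{t+1}$. First-order optimality and Pinsker's inequality give

$$F_{t+1}(x^{t+1})-F_t(x^t)\ge\langle c^t,x^t\rangle+\sum_i\Big(\frac{2d_i^2}\eta-d_i\Big)\ge\langle c^t,x^t\rangle-\frac{A\eta}8.$$

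Summing over $t$ bounds the regret by $A\ln B/\eta+AT\eta/8=A\sqrt{(T/2)\ln B}$.

For the second expression, we build a potential for one row and transfer it to $\mathcal K$. The transfer uses minimax duality in the manner of Abernethy et al. (2009) and Rakhlin et al. (2012). The potential comes from a Lindeberg-type smoothing argument, related to the continuous limit studied by Drenska and Kohn (2020).

For $z\in\mathbb R^B$, put

$$W_0(z)=\max_jz_j,\qquad W_n(z)=\max_{\|v\|_\infty\le1/2}\frac{W_{n-1}(z+v)+W_{n-1}(z-v)}2 .$$

By induction, $W_n$ is convex, $W_n\ge W_0$, and $W_n(z+u)\le W_n(z)+\max_ju_j$. Also $W_T(0)\le V_T(B)$. Indeed, an adversary can play the losses $\frac12\mathbf 1\pm v$ with a fair sign, taking the maximizing $v$ at the current state $z=\sum_s(\frac12\mathbf 1-c^s)$. Every algorithm then has expected regret $W_T(0)$.

Let $f_n(z)=\mathbb E\,W_n(z+\tau\xi)$, where $\tau>0$ and $\xi$ is standard Gaussian in $\mathbb R^B$. Then $f_n$ is smooth and convex, and

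$$W_n\le f_n\le W_n+\tau\sqrt{2\ln B}.$$

For $v\ne0$, the function $s\mapsto f_n(z+sv)$ is the convolution of a $\|v\|_\infty$-Lipschitz function with a Gaussian density of standard deviation $\tau/\|v\|_2$. Its third derivative is therefore bounded in absolute value by

$$\|v\|_\infty\,\frac{\|v\|_2^2}{\tau^2}\,\mathbb E|\xi_1^2-1|\le \frac{B\|v\|_\infty^3}{\tau^2}.$$

Now let $c\in[0,1]^B$ be any random vector, with mean $\mu$, and set $v=c-\frac12\mathbf 1$. The Hessian $H$ of $f_{n-1}$ at $z$ is positive semidefinite, so $\mathbb E(c-\mu)^\top H(c-\mu)\le\mathbb E\,v^\top Hv$. Two Taylor expansions and the definition of $W_n$ yield

$$\begin{aligned}\mathbb Ef_{n-1}(z+\mu-c)&\le f_{n-1}(z)+\tfrac12\mathbb E\,v^\top Hv+\frac B{6\tau^2}\\&\le\mathbb E\,\frac{f_{n-1}(z+v)+f_{n-1}(z-v)}2+\frac B{6\tau^2}+\frac B{48\tau^2}\\&\le f_n(z)+\frac B{4\tau^2}.\end{aligned}$$

Hence $\phi_n=f_n+nB/(4\tau^2)$ satisfies

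$$\mathbb E\,\phi_{n-1}(z+\mu-c)\le\phi_n(z).\tag{6}$$

The choice $\tau=(BT)^{1/3}(\ln B)^{-1/6}$ gives $\phi_T(0)\le V_T(B)+2(BT\ln B)^{1/3}$.

To pass to $\mathcal K$, define

$$\Phi_n(C)=\inf_{Z\in\mathbb R^{A\times B}}\Big\{\sum_i\phi_n(Z_i)-\min_{y\in\mathcal K}\langle C+Z,y\rangle\Big\},$$

where $Z_i$ is the $i$th row of $Z$. Since $\sum_i\phi_n(Z_i)\ge\langle Z,y\rangle$ for all $y\in\mathcal K$, we have $\Phi_n(C)\ge-\min_y\langle C,y\rangle$. Thus $\Phi_n$ is finite, and it is convex because the expression in braces is jointly convex. Taking $Z=0$ gives $\Phi_T(0)\le A\phi_T(0)$.

Let $c$ be a random cost matrix with mean $\mu$, and fix $Z$. Use $Z+\mu-c$ in the infimum defining $\Phi_{n-1}(C+c)$ and apply (6) to each row:

$$\mathbb E\,\Phi_{n-1}(C+c)\le\sum_i\phi_n(Z_i)-\min_{y\in\mathcal K}\langle C+Z,y\rangle-\min_{x\in\mathcal K}\langle\mu,x\rangle .$$

Taking the infimum over $Z$, we get $\min_x\mathbb E[\langle c,x\rangle+\Phi_{n-1}(C+c)]\le\Phi_n(C)$. By the minimax theorem, some $x\in\mathcal K$ satisfies

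$$\langle c,x\rangle+\Phi_{n-1}(C+c)\le\Phi_n(C)$$

for all zero-one matrices $c$, and hence for all cost matrices by convexity. On round $t$, play this $x$ with $C=C^{t-1}$ and $n=T-t+1$. The inequalities telescope, which proves the lemma. ∎

### 3.2. Rounding

Say that a random map $\pi$ rounds $x$ with *bias* $b\ge0$ and *spread* $\nu$ if, for every cost matrix $c$ and every $\lambda>0$,

$$\mathbb E\exp\big(\lambda\langle c,\pi-x\rangle\big)\le\exp\big(\lambda b+\lambda^2\nu^2/8\big).$$

Suppose every $x^t$ is rounded in this way. The maximal inequality for the associated exponential supermartingale shows that, with probability at least $1-\delta$,

$$\max_{t\le T}\sum_{s\le t}\langle c^s,\pi^s-x^s\rangle\le bT+\nu\sqrt{TL/2}.\tag{7}$$

We bound spreads with Hoeffding's lemma: a centered variable $X$ confined to an interval of length $\ell$ has $\mathbb Ee^{\lambda X}\le e^{\lambda^2\ell^2/8}$. In particular, any distribution on $\Pi_m$ with mean $x$ has bias $0$ and spread $A$.

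To do better, observe that a few rows certify that a map is feasible. Given $\sigma\in\Pi_m$, call the first row sent to each column its *leader*. At least $a$ rows are not leaders. Let $I(\sigma)$ consist of the first $a$ of them, together with their leaders. Then $|I(\sigma)|\le2a$, and every map that agrees with $\sigma$ on $I(\sigma)$ takes at most $A-a\le m$ values. The other rows can therefore be resampled freely.

**Algorithm 1** Rounding with a Certificate

1. Input: $x\in\mathcal K_m$. Fix a distribution of $\sigma\in\Pi_m$ with mean $x$.
2. For each row $i$, let $q_i$ be the law of $\sigma(i)$ given $i\notin I(\sigma)$, chosen arbitrarily if this event has probability zero.
3. Draw $\sigma$, and set $\pi(i)=\sigma(i)$ for $i\in I(\sigma)$.
4. Draw $\pi(i)$ from $q_i$, independently for each $i\notin I(\sigma)$.
5. Output $\pi$.

**Lemma 3.2** *Algorithm 1 outputs a map in $\Pi_m$ with mean $x$, bias $0$ and spread $\sqrt{A+16a^2}$.*

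Feasibility was shown above. The mean is preserved because

$$P(\pi(i)=j)=P\big(i\in I(\sigma),\ \sigma(i)=j\big)+P\big(i\notin I(\sigma)\big)\,q_i(j)=x_{ij}.$$

Given $\sigma$, the cost is a sum of $A$ independent variables in $[0,1]$. Its deviation from the conditional mean thus has moment generating function at most $e^{\lambda^2A/8}$. With $\bar c_i=\sum_jq_i(j)c_{ij}$, the conditional mean is

$$\sum_{i=1}^A\bar c_i+\sum_{i\in I(\sigma)}\big(c_{i,\sigma(i)}-\bar c_i\big).$$

The first sum does not depend on $\sigma$, and the second lies in $[-2a,2a]$. This contributes a further factor $e^{16a^2\lambda^2/8}$. ∎

The second procedure accepts some bias in exchange for independence.

**Algorithm 2** Rounding with Repair

1. Input: a row-stochastic matrix $x$.
2. Draw $\sigma(i)$ from the $i$th row of $x$, independently for each $i$.
3. Keep the $m$ columns that receive the most rows, and redirect all other rows to a kept column.
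4. Output the resulting map.

The kept columns already hold at least $mA/B$ rows. They also hold at least $\min\{m,A\}$ rows, since either no row is redirected or every kept column is occupied. At most $g$ rows move, so Algorithm 2 has bias $g$ and spread $\sqrt A$.

Now apply Lemma 3.1 with $\mathcal K=\mathcal K_m$, and apply (7) to the best of plain sampling, Algorithm 1 and Algorithm 2. This proves (3). The upper bound in (4) follows from $D\le\sqrt A+4a$ and $\mathrm{Reg}\le AT$. Rounding with mean $x^t$ gives expected regret at most $A\rho$, which is the upper bound in Theorem 2.2(a).

Only the choice of rounding depends on $\delta$, and this dependence can be removed at the cost of a constant factor. Start with the unbiased rounding of spread $D$, and switch permanently to Algorithm 2 once the running sum in (7) exceeds $gT$. If $D\sqrt{TL/2}\le gT$, then with probability $1-\delta$ the sum never exceeds $D\sqrt{TL/2}$. In any case, with probability $1-\delta$ it ends at no more than $(gT+A)+gT+\sqrt{ATL/2}$. One algorithm therefore attains (4) for all $\delta$ at once.

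## 4. Lower Bounds

For use in Section 5, let $R_\delta^{(k)}$ be defined like $R_\delta$, except that the algorithm may predict in $\Pi_k$, where $k\ge m$. The comparator remains in $\Pi_m$, so $R_\delta=R_\delta^{(m)}$.

We generate costs from independent fair signs. If every algorithm has $P(\mathrm{Reg}\ge r)>\delta$ on such costs, then by averaging each algorithm fails on some fixed sequence, and $R_\delta^{(k)}\ge r$.

### 4.1. Tilting the Costs

We begin with a baseline, valid for all $k$ and all $\delta\le1/16$:

$$R_\delta^{(k)}\ge A\sqrt T/35.\tag{8}$$

Give every row cost $(1+\varepsilon^t)/2$ in column 1 and $(1-\varepsilon^t)/2$ elsewhere. Then $\mathrm{Reg}=AX/2$, where

$$X=\sum_th_t\varepsilon^t+\Big|\sum_t\varepsilon^t\Big|$$

and $h_t\in[-1,1]$ is chosen before $\varepsilon^t$. We have $\mathbb EX^2\le4T$. Hölder's inequality and $\mathbb E(\sum_t\varepsilon^t)^4\le3T^2$ give $\mathbb EX\ge\sqrt{T/3}$. By Cauchy–Schwarz,

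$$P(X>\mathbb EX/10)\ge\frac{(0.9\,\mathbb EX)^2}{\mathbb EX^2}\ge\frac{0.81}{12}>\frac1{16},$$

which proves (8).

The remaining bounds use a change of measure, a standard device that Gerchinovitz and Lattimore (2016) applied to high-probability bandit regret. Write $\|w\|_{(n)}$ for the sum of the $n$ largest absolute entries of $w$.

**Lemma 4.1** *Let $\varepsilon^1,\dots,\varepsilon^T$ be independent uniform sign vectors. Let $Y_t=z_t+\langle w_t,\varepsilon^t\rangle$, where $(z_t,w_t)$ depends only on earlier signs and an independent random seed, and suppose $|Y_t|\le M$. Let $\delta\le1/16$, $n\ge1$ and $\theta=\min\{1,\sqrt{L/(4nT)}\}$. If $z_t+\theta\|w_t\|_{(n)}\ge\mu$ always holds, then*

$$P\Big(\sum_tY_t\ge T\mu-2M\sqrt T\Big)>\delta.$$

Let $E$ be this event. Define a law $Q$ under which the signs of round $t$ are conditionally independent, those at the $n$ largest entries of $|w_t|$ have mean $\theta$ in the direction of $w_t$, and the rest are fair. Each $Y_t$ then has conditional mean at least $\mu$ and conditional variance at most $M^2$. Chebyshev's inequality gives $Q(E)\ge3/4$.

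A sign with mean $\pm\theta$ has relative entropy at most $\theta^2$ with respect to a fair sign. The chain rule and data processing therefore give

$$\tfrac34\ln\frac1{P(E)}-\ln2\le\mathrm{KL}(Q\|P)\le Tn\theta^2\le L/4 .$$

Since $\ln2\le L/4$, we obtain $\ln(1/P(E))\le2L/3<L$. ∎

Suppose that $c^t=c(\varepsilon^t)$, where $c(\cdot)$ is affine. Fix $\bar x\in\mathcal K_m$ and write

$$\langle c(\varepsilon),\pi-\bar x\rangle=z(\pi)+\langle w(\pi),\varepsilon\rangle.$$

The regret is at least $\sum_t\langle c^t,\pi^t-\bar x\rangle$. Apply the lemma with $M=A$, and use (8) to absorb the term $2A\sqrt T$. This gives

$$71\,R_\delta^{(k)}\ge T\min_{\pi\in\Pi_k}\big\{z(\pi)+\theta\|w(\pi)\|_{(n)}\big\}.\tag{9}$$

**One sign per row.** Let row $i$ cost $(1+\varepsilon_i)/2$ in column 1 and $(1-\varepsilon_i)/2$ elsewhere. Let $\bar x$ be the average of the constant maps to columns 1 and 2. Every map has $z=0$ and $|w_i|=1/2$ for all $i$. Taking $n=A$ in (9) gives

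$$R_\delta^{(k)}\gtrsim\min\{AT,\sqrt{ATL}\}.\tag{10}$$

**One sign per column.** Let $c_{ij}=(1+\varepsilon_j)/2$, and let $\bar x$ be the uniform matrix. Then $z=0$ and $w_j=(|\pi^{-1}(j)|-A/B)/2$. Summing over $k$ columns that contain the image shows that $\|w\|_{(k)}\ge A(1-k/B)/2$. Taking $n=k$ gives

$$R_\delta^{(k)}\gtrsim\min\{AT,A\sqrt{TL/k}\}\qquad\text{for }k\le B/2.\tag{11}$$

The same costs show that, for all $k$,

$$R_\delta^{(k)}\gtrsim\min\{AT,A\sqrt{T\ln B}\}.\tag{12}$$

For $B<16$ this follows from (8). Otherwise, let $\theta=\min\{1,\sqrt{\ln B/(4T)}\}$. By Lemma 4.1 with $1/B$ in place of $\delta$, each column satisfies $-\sum_t\varepsilon_j^t\ge T\theta-2\sqrt T$ with probability above $1/B$. By independence, some column does so with probability at least $1-1/e$. The algorithm loses at least $AT/2-A\sqrt T$ with probability at least $3/4$, by Chebyshev's inequality. Thus $\mathrm{Reg}\ge AT\theta/2-2A\sqrt T$ with probability at least $3/4-1/e>\delta$. Together with (8), this gives (12).

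### 4.2. A Rigid Instance

None of these bounds explains the term $\min\{a\sqrt{TL},gT\}$. For it we need two good maps between which the algorithm cannot divide its rows. We prove that

$$R_\delta\gtrsim\min\{a\sqrt{TL},\,gT\}.\tag{13}$$

If $a<512$, then $a\le23\sqrt A$ and (10) suffices. So assume $a\ge512$ and $m<B$, and set

$$r=\min\{m,\,B-m,\,\lfloor a/512\rfloor\},\quad d=\Big\lfloor\frac a{2r}\Big\rfloor,\quad N=dr,\quad p=1+\Big\lfloor\frac a{2m}\Big\rfloor .$$

Then $d\ge256$, $a/4\le N\le a/2$ and $N+pm\le A$. Also $pm\ge\max\{m,a/2\}\ge A/3$, so

$$pr\ge\min\Big\{\frac A3,\ \frac{A(B-m)}{3m},\ \frac a{1024}\Big\}\ge\frac g{1024}.$$

For every $r\ge1$ and $d\ge3$, there is a $d$-regular bipartite multigraph with sides $U,V$ of size $r$ whose biadjacency matrix has all singular values but the largest bounded by $2\sqrt{d-1}$ (Marcus et al., 2018). In this graph, the number of edges between $U'\subseteq U$ and $V'\subseteq V$ is at least

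$$\frac dr|U'||V'|-2\sqrt{d|U'||V'|}=N\omega\Big(\omega-\frac2{\sqrt d}\Big),\qquad\omega=\frac{\sqrt{|U'||V'|}}r .$$

This is at least $N/32$ when $|U'|,|V'|\ge r/4$.

Use $2r$ columns for the vertices, and call $m-r$ further columns *pinned*. There are enough columns because $m+r\le B$. The costs depend on a single sign $\varepsilon$.

- Each edge is a row. It costs $(1+\varepsilon)/4$ at its endpoint in $U$, $(1-\varepsilon)/4$ at its endpoint in $V$, and $1$ elsewhere.
- Each pinned column has $p$ *pin rows*, which cost $0$ there and $1$ elsewhere.
- All remaining rows cost $0$ everywhere.

Send the pin rows to their own columns, and send the edges either all into $U$ or all into $V$. Placing the remaining rows in a column already in use, we get two maps in $\Pi_m$. Their average $\bar x$ always costs $N/4$.

Now take any $\pi\in\Pi_m$. Let $N_U$ and $N_V$ count the edges sent to their endpoints in $U$ and in $V$. Let $N_0=N-N_U-N_V$, and let $N_P$ count the misplaced pin rows. Then

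$$z(\pi)=\tfrac34N_0+N_P,\qquad w(\pi)=\tfrac14(N_U-N_V).$$

**Lemma 4.2** *Every $\pi\in\Pi_m$ satisfies $|N_U-N_V|\ge N/8$, or $N_0\ge N/32$, or $N_P\ge pr/8$.*

Suppose that all three fail. The first two failures give $N_U,N_V>3N/8$. By regularity, the image contains more than $3r/8$ vertices on each side. By the third failure, fewer than $r/8$ pinned columns are missing from the image, so it contains fewer than $9r/8$ vertices in total. It therefore contains fewer than $3r/4$ on each side. The unused vertices then span at least $N/32$ edges, all of which are counted by $N_0$. This is a contradiction. ∎

With $n=1$, the lemma gives

$$z(\pi)+\theta|w(\pi)|\ge\min\Big\{\frac{\theta N}{32},\frac{3N}{128},\frac{pr}8\Big\}\ge2^{-13}\min\big\{a\sqrt{L/T},\,g\big\}.$$

Now (9) yields (13). The bounds (10), (12) and (13) together complete the proof of Theorem 2.1. ∎

### 4.3. Exact Constants

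For the lower bound in Theorem 2.2(a), make all rows of each cost matrix equal. Following a uniformly random row of $\pi^t$ is then a strategy for $B$ experts with expected regret $\mathbb E\,\mathrm{Reg}/A$. In the worst case this is at least $V_T(B)$.

For part (b), the upper bound is (3). For the lower bound, fix $\zeta\in(0,1/2)$. Passing to subsequences, we may assume that $L$ is bounded or that $L\to\infty$. Put $\theta=0$ in the first case and $\theta=(1-\zeta)\sqrt{2L/T}$ in the second.

Pin $m-1$ columns with $p=\lceil A\theta\rceil$ rows each, and call the other columns *free*. Since $m=o(A)$ and $m\theta\to0$, there remain $A'=(1-o(1))A$ rows. Let these cost $(1+\varepsilon_j)/2$ in free column $j$, and $1$ in the pinned columns.

For each $\pi$, fix a free column $j(\pi)$, chosen in the image of $\pi$ if possible. Let $P$ be the law with fair signs. Under a second law $Q$, on each round we draw fair signs and then, with probability $\theta$, overwrite the sign of column $j(\pi^t)$ by $+1$.

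Under $Q$, each round has conditional expected cost at least $A'(1+\theta)/2$. This is immediate if the map uses at most one free column. Otherwise the map misses a pinned column, and its expected cost is at least $A'/2+p$. By Chebyshev's inequality, the algorithm loses at least $A'T(1+\theta)/2-O(A\sqrt T)$ in probability.

Next consider the comparator. A sum of $T$ fair signs is at most $-u\sqrt T$ with probability $e^{-(1+o(1))u^2/2}$, whenever $u\to\infty$ and $u=o(\sqrt T)$. There are at least $B/2$ free columns, and their original signs are independent. With probability tending to one, at least $B^{\zeta/2}$ of them therefore have original sign sum at most $-(1-\zeta)\sqrt{2T\ln B}$. The expected total number of overwrites is $T\theta$, so one of these columns receives only $o(T\theta)$ overwrites in probability.

Compare with the map that sends the pin rows to their own columns and all other rows to this column. Since $\ln B\to\infty$, the event

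$$E=\Big\{\mathrm{Reg}\ge(1-2\zeta)A\sqrt{T/2}\,\big(\sqrt{\ln B}+\sqrt L\big)\Big\}$$

satisfies $Q(E)\to1$ in both cases.

If $\theta=0$, then $P=Q$ and we are done. Otherwise the log-likelihood ratio of the observed process is $\Lambda=\sum_t\ln(1+\theta\varepsilon^t_{j(\pi^t)})$. Under $Q$ its terms are i.i.d., and it has mean $((1-\zeta)^2+o(1))L$ and variance $O(L)$. Thus $Q(\Lambda\le(1-\zeta)L)\to1$, and eventually

$$P(E)\ge(1-o(1))\,e^{-(1-\zeta)L}>\delta.$$

Letting $\zeta\to0$ completes the proof of Theorem 2.2. ∎

## 5. Prediction in Polynomial Time

Rakhlin et al. (2007) implement their strategy by a Markov chain whose rapid mixing is supported by experiments only. We give an algorithm with a proved running time. It uses $k\ge m$ prototypes and still competes with $\Pi_m$.

### 5.1. Pooled Rounding

**Theorem 5.1** *For every $\zeta\in(0,1)$ there is a constant $C_\zeta$ and a polynomial-time algorithm that, given $m\le k\le B$, predicts in $\Pi_k$ and satisfies, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

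$$\mathrm{Reg}\le A\sqrt{\frac T2\ln B}+C_\zeta A\sqrt{\frac{TL}{\min\{k,A\}}}+AT\,e^{-(1-\zeta)k/m}+1.\tag{14}$$

Take $\zeta=1/2$ and $k\ge m\ln T$, so that the third term is at most $A\sqrt T$. If also $k\le B/2$ and $\delta\le1/16$, then (10)–(12) show that this algorithm is optimal up to a universal constant among *all* algorithms predicting in $\Pi_k$, whatever their running time.

The factor $e^{-k/m}$ is familiar from online submodular maximization with an enlarged budget (Streeter & Golovin, 2008; Ross et al., 2013), where the regret bounds grow with the budget. In (14) the first term does not grow with $m$ or $k$, and the confidence term decreases with $k$.

We run the rule (5) on the usual linear relaxation

$$\mathcal L_m=\Big\{x\text{ row-stochastic}:\ \sum_j\max_ix_{ij}\le m\Big\}\supseteq\Pi_m .$$

With auxiliary variables for the maxima, this polytope has $O(AB)$ constraints. The objective is strongly convex, so standard convex optimization finds a feasible point within entrywise $\ell_1$ distance $1/T$ of $x^t$. This takes time polynomial in $A$, $B$, $\log T$ and the bit length of the cumulative costs, and adds at most $1$ to the regret.

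The rounding starts from the draw-and-accept scheme of Young (2000) and Kleinberg and Tardos (2002). We make two changes to limit the influence of a single draw: heavily used columns are drawn more often, and each row spreads its choice over many draws. Fix a rational $\gamma\in(0,1)$ small enough that

$$(1-\gamma)(1-\gamma+\gamma\ln\gamma)\ge1-\zeta.$$

**Algorithm 3** Pooled Rounding

1. Input: $x\in\mathcal L_m$ and $k$. Set $y_j=\max_ix_{ij}$, $p=(1-\gamma)/m$ and $h=\gamma kp$.
2. Draw columns $J_1,\dots,J_k$ independently from
$$q_j=(1-\gamma)\frac{y_j}{\sum_{j'}y_{j'}}+\frac\gamma A\sum_ix_{ij}.$$
3. Independently for all $i$ and $\ell$, row $i$ *marks* draw $\ell$ with probability $p\,x_{iJ_\ell}/q_{J_\ell}$. Let $M_i$ be its set of marks.
4. Independently, each row $i$ selects at most one mark, each with probability $1/\max\{|M_i|,h\}$.
5. Output the map with $\pi(i)=J_\ell$ if row $i$ selected $\ell$, and $\pi(i)=J_1$ if it selected nothing.

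Step 3 is well defined because $q_j\ge py_j$, and the output lies in $\Pi_k$. Fix a cost matrix $c$. Charge row $i$ its actual cost if it selects a mark, and $1$ otherwise. The total charge $Y$ is at least $\langle c,\pi\rangle$.

We first bound the bias. A draw equals $j$ and is marked by row $i$ with probability $px_{ij}$. Hence $|M_i|$ is binomial with parameters $k$ and $p$, and given $M_i$, each marked column is distributed as the $i$th row of $x$. The row always selects a mark when $|M_i|\ge h$. The Chernoff bound gives

$$\mathbb EY-\langle c,x\rangle\le\sum_iP(|M_i|<h)\le Ae^{-kp(1-\gamma+\gamma\ln\gamma)}\le Ae^{-(1-\zeta)k/m}.$$

We now bound the spread. Given $J=(J_1,\dots,J_k)$, the charges are independent, so $Y-\mathbb E[Y|J]$ has conditional moment generating function at most $e^{\lambda^2A/8}$. Given $M_i$ as well, row $i$ has expected charge $1-u/s$, where

$$u=\sum_{\ell\in M_i}(1-c_{iJ_\ell}),\qquad s=\max\{|M_i|,h\}.$$

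Adding one mark increases $u$ and $s$ by amounts $u',s'\in[0,1]$. Since $0\le u\le s$,

$$\Big|\frac{u+u'}{s+s'}-\frac us\Big|=\frac{|u'-s'u/s|}{s+s'}\le\frac1h .$$

Whatever the value of $J_\ell$, the expected number of rows marking draw $\ell$ is $p\sum_ix_{iJ_\ell}/q_{J_\ell}\le pA/\gamma$. Deleting that draw therefore changes $\mathbb E[Y|J]$ by at most $pA/(\gamma h)=A/(\gamma^2k)$, and replacing it changes $\mathbb E[Y|J]$ by at most twice as much.

Apply Hoeffding's lemma to the $k$ martingale differences obtained by revealing the draws in turn. The resulting spread satisfies

$$\nu^2= A+\frac{4A^2}{\gamma^4k}\le\frac{5A^2}{\gamma^4\min\{k,A\}}.$$

The regret bound for (5), together with (7), now gives (14) with $C_\zeta=2/\gamma^2$. ∎

### 5.2. Hardness

The third term of (14) cannot be avoided in polynomial time. The argument is the standard reduction by repeated partial covering (Feige, 1998; see Pasteris et al., 2024, for an online use), and we include it for completeness.

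**Proposition 5.2** *Fix $\beta\ge1$, $0\le\alpha<e^{-\beta}$ and $\kappa>0$. Suppose that a polynomial-time algorithm predicts in $\Pi_{\lfloor\beta m\rfloor}$ and, for all parameters and cost sequences, has regret at most $\alpha AT+\mathrm{poly}(A,B)\,T^{1-\kappa}$ with probability at least $1/2$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Choose $\alpha'\in(\alpha,e^{-\beta})$. Take a `SET COVER` instance with $n$ elements and optimum $m$; we can try every value of $m$. Let the rows be the uncovered elements and the columns be the sets. On every round, let $c_{ij}=0$ if set $j$ contains element $i$, and $c_{ij}=1$ otherwise.

The best map has zero loss. For a polynomially large $T$, with probability at least $1/2$, some prediction therefore leaves at most an $\alpha'$ fraction of the rows uncovered. We amplify this probability by repetition, add the image of that prediction to the cover, and continue with the uncovered elements. The final cover has size at most

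$$\beta m\Big(1+\frac{\ln n}{\ln(1/\alpha')}\Big).$$

Since $\ln(1/\alpha')>\beta$, this is at most $(1-\zeta)m\ln n$ for some fixed $\zeta>0$ and all large $n$. Approximating `SET COVER` within $(1-\zeta)\ln n$ is NP-hard for every fixed $\zeta>0$ (Dinur & Steurer, 2014). ∎

In particular, taking $\beta=1$ shows that neither (1) nor (3) can be attained in polynomial time with $m$ prototypes, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6. Conclusions

We have determined the optimal high-probability regret for similarity mappings, up to a universal constant, for all problem sizes and all $\delta\le1/16$. In expectation, the problem behaves to first order like $A$ separate experts problems, whatever the value of $m$. The constraint shows itself in the tails, where it can force many assignments to move together. An algorithm must then accept either their joint fluctuation, of order $a\sqrt{TL}$, or the cost of separating them, of order $gT$. A logarithmic factor more prototypes reduces the fluctuation and also permits prediction in polynomial time.

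## References

Abbasi-Yadkori, Y., Bartlett, P. L., & Gabillon, V. (2017). Near minimax optimal players for the finite-time 3-expert prediction problem. *NIPS*.

Abernethy, J., Agarwal, A., Bartlett, P. L., & Rakhlin, A. (2009). A stochastic view of optimal regret through minimax duality. *COLT*.

Audibert, J.-Y., Bubeck, S., & Lugosi, G. (2014). Regret in online combinatorial optimization. *Mathematics of Operations Research*, *39*, 31–45.

Cesa-Bianchi, N., & Lugosi, G. (2006). *Prediction, learning, and games*. Cambridge University Press.

Dinur, I., & Steurer, D. (2014). Analytical approach to parallel repetition. *STOC*.

Drenska, N., & Kohn, R. V. (2020). Prediction with expert advice: A PDE perspective. *Journal of Nonlinear Science*, *30*.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, *45*, 634–652.

Gerchinovitz, S., & Lattimore, T. (2016). Refined lower bounds for adversarial bandits. *NIPS*.

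Kleinberg, J., & Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, *49*.

Koolen, W. M., Warmuth, M. K., & Kivinen, J. (2010). Hedging structured concepts. *COLT*.

Lugosi, G., Papaspiliopoulos, O., & Stoltz, G. (2009). Online multi-task learning with hard constraints. *COLT*.

Marcus, A. W., Spielman, D. A., & Srivastava, N. (2018). Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing*, *47*.

Pasteris, S., Rumi, A., Vitale, F., & Cesa-Bianchi, N. (2024). Sum-max submodular bandits. *AISTATS*.

Rakhlin, A., Abernethy, J., & Bartlett, P. L. (2007). Online discovery of similarity mappings. *ICML*.

Rakhlin, A., Shamir, O., & Sridharan, K. (2012). Relax and randomize: From value to algorithms. *NIPS*.

Ross, S., Zhou, J., Yue, Y., Dey, D., & Bagnell, J. A. (2013). Learning policies for contextual submodular prediction. *ICML*.

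Streeter, M., & Golovin, D. (2008). An online algorithm for maximizing submodular functions. *NIPS*.

Young, N. E. (2000). K-medians, facility location, and the Chernoff-Wald bound. *SODA*, 86–95.
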